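\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\def\RR{\mathbb R}
\def\E{\mathbb E}
\def\trans{{\sf T}}
\def\cL{\mathcal L}
\def\cE{\mathcal E}
\def\cB{\mathcal B}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\SO}{SO}

\title{A total variation analysis of distance-based learning\\ for large dimensional dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Formulas derived for Gaussian mixtures predict the performance of graph-based semi-supervised learning on data that are not Gaussian. Mai and Couillet suggested that the cause is the use of Euclidean distances. This article proves a form of that explanation which holds for all algorithms and assumes no independence between coordinates. Consider $n$ independent, symmetric, isotropic log-concave vectors in $\RR^p$ whose potentials have condition number at most $1+\delta<2$. Their Gram matrix is shown to be within total variation $O(\delta^2n/p)$ of that of uniformly oriented vectors with the same norms. This rate is optimal, and $n$ may exceed $p$. It follows that, for arbitrary class means and covariances in generic position, every algorithm behaves as on an elliptical mixture, and as on a Gaussian mixture if the data are normalized and the means are bounded. The scale $n\asymp p/\delta^2$ is exact: for some pairs of classes, the best distance-based error falls from $1/2$ to $0$ within a constant factor of it.
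\end{abstract}

\section{Introduction}

Graph-based semi-supervised learning turns the pairwise distances of $x_1,\ldots,x_n\in\RR^p$ into edge weights and spreads a few known labels along the edges. When $n$ and $p$ are comparable, its exact performance has been computed on Gaussian mixtures (Mai and Couillet, 2018, 2021), as has the best achievable error in the isotropic case (Lelarge and Miolane, 2019). Mai and Couillet (2018) found that their Gaussian formulas remain accurate on handwritten digits. They conjectured that the reason lies in the distances themselves: a method that compares images only through Euclidean distances should have access to their low order statistics and to little else.

This conjecture concerns the information held by the distances, whatever is done with them. Existing universality results take one procedure at a time. They cover spectra of kernel and covariance matrices (El Karoui, 2010; Seddik et al., 2020; Dubova et al., 2023), empirical risk minimization (Montanari and Saeed, 2022; Dandi et al., 2023) and message passing (Bayati et al., 2015). A statement about all procedures requires a bound in total variation. For non-Gaussian data, the closest published result known to us is that of Bubeck and Ganguly (2018). It compares the off-diagonal Gram matrix with a Gaussian Wigner matrix, and needs i.i.d.\ log-concave coordinates and $p\gg n^3\log^2p$. In the proportional regime, Sz\'ekely et al.\ (2024) compute the second moment of the likelihood ratio for a single non-Gaussian direction. When all coordinates are non-Gaussian and i.i.d., a universal phase is conjectured for the related problem of matrix denoising (Semerjian, 2024; Barbier et al., 2024).

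\medskip

The coordinates of an image are dependent, so its Gram matrix is not a sum of independent terms. The present article treats such data in the proportional regime and beyond. Independence is replaced by a bound $1+\delta<2$ on the condition number of the log-density. Our main findings are the following.
\begin{itemize}
\item For symmetric isotropic data, \emph{one} random rotation applied to the whole sample is within total variation $O(\delta^2n/p)$ of $n$ \emph{independent} rotations. Up to this error, distances reveal nothing about the noise except its norms.
\item For general means and covariances, limiting errors computed on elliptical mixtures (Gaussian mixtures, for normalized data) remain \emph{exact} up to $n=c\,p/\delta^2$. No regularity is asked of the algorithm.
\item The rate and the range are both optimal. There are almost perfectly separable classes on which every distance-based method performs at chance for $n\le c\,p/\delta^2$, while one such method has vanishing error from $Cp/\delta^2$ labelled points per class.
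\end{itemize}
The proof has two main ingredients: a Bernstein inequality on the rotation group, which reduces $n$ points to two, and a bound on the spherical harmonics of a dependent law.

\medskip

\emph{Notations:} $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm of a matrix or tensor. $\TV$, $\KL$ and $\chi^2$ are the usual divergences, and $dO$ is the Haar probability measure on $\SO(p)$. A number $\delta_0\in(0,1)$ is fixed throughout. The letters $c,C$ denote positive constants that depend only on $\delta_0$ and may change from line to line, and $p$ is larger than such a constant.

\section{The distance-based framework}

The vectors $x_1,\ldots,x_n$ belong to classes $\mathcal C_1,\ldots,\mathcal C_K$. The first $n_{[l]}$ are labelled and the other $n_{[u]}$ are not. An algorithm is \emph{distance-based} if its output is a measurable function of the known labels and of the matrix $\{\|x_i-x_j\|\}_{i,j=1}^n$. The scores studied by Mai and Couillet (2018),
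\[
F_{[u]}=\big(I-D_{[u]}^{-1-\alpha}W_{[uu]}D_{[u]}^{\alpha}\big)^{-1}D_{[u]}^{-1-\alpha}W_{[ul]}D_{[l]}^{\alpha}F_{[l]},
\qquad W_{ij}=f\big(\|x_i-x_j\|^2/p\big),
\]
with $D$ the degree matrix, are of this type for every $f$ and $\alpha$. So are nearest-neighbour graphs, graph cuts, spectral methods and radial kernel machines, together with any tuning of their parameters from distances and labels. Running time is not restricted.

For fixed class memberships, the error rate of an algorithm is a function $\cE(x_1,\ldots,x_n)\in[0,1]$. Our objective is to compare the laws of such functions under different data models.

\section{Model and Theoretical Results}

\subsection{Model and Assumptions}

\begin{assumption}[Regular noise]\label{as:noise}
Let $0<\delta\le\delta_0$. The vectors $z_1,\ldots,z_n\in\RR^p$ are independent, with possibly different laws. Each has covariance $I_p$ and a density $e^{-U}$, where $U$ is even, twice continuously differentiable, and
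\[
aI_p\preceq\nabla^2U\preceq(1+\delta)aI_p\qquad\text{for some }a>0 .
\]
\end{assumption}

Interactions of any order and any range are allowed between the coordinates. One example is a stationary Markov random field on a periodic grid, $U(z)=\|z\|^2/2+\sum_{u\sim v}w(z_u,z_v)$, rescaled to unit variance, where $w$ is even in each variable and has small second derivatives. The pixels are then uncorrelated but their magnitudes interact.

Another example is a noisy observation $z=(w+bg)/\sqrt{1+b^2}$, with $g\sim\mathcal N(0,I_p)$ and $w$ symmetric of covariance $I_p$. Here $\nabla^2U$ is proportional to $I_p-b^{-2}\Cov(w\,|\,z)$. If $\Cov(w\,|\,z)\preceq LI_p$ and $b^2>2L$, one can take $\delta=L/(b^2-L)$. This covers every such $w$ that is $L^{-1}$-strongly log-concave, as well as some discrete laws.

Note that $\delta$ need not vanish as $p$ grows. A single sample may then suffice to detect non-Gaussianity if its coordinates are available (Section~\ref{sec:gap}).

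\begin{assumption}[Mixture]\label{as:mix}
For some vectors $\mu_k$, nonnegative definite matrices $C_k$ and $\Omega\in\SO(p)$,
\[
x_i=\mu_k+C_k^{1/2}\Omega z_i\qquad\text{when }x_i\in\mathcal C_k .
\]
\end{assumption}

Class $\mathcal C_k$ has mean $\mu_k$ and covariance $C_k$ for every $\Omega$. The distances are those of the vectors $\Omega^\trans\mu_k+(\Omega^\trans C_k\Omega)^{1/2}z_i$. Hence $\Omega$, which is common to all samples, only positions the class statistics relative to the coordinates of the noise.

We write $\E_\Omega$ for expectation in this model. Let $\theta_1,\ldots,\theta_n$ be uniform on the unit sphere, independent of each other and of the $z_i$. Replacing $\Omega z_i$ by $\|z_i\|\theta_i$ gives an elliptical mixture, with expectation $\E_{\rm ell}$. Expectation for the Gaussian classes $\mathcal N(\mu_k,C_k)$ is written $\E_{\rm Gauss}$. Finally, we set
\[
\kappa\equiv\delta^2n/p .
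\]

\subsection{Main Theoretical Results}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:noise} hold and let $O$ be Haar distributed and independent of the $z_i$. Denote by $P$ the law of $(Oz_1,\ldots,Oz_n)$ and by $Q$ that of $(\|z_1\|\theta_1,\ldots,\|z_n\|\theta_n)$. There is $c_*>0$, depending only on $\delta_0$, such that
\[
\kappa\le c_*\quad\Longrightarrow\quad\chi^2(P\,\|\,Q)\le C\kappa^2 .
\]
In particular, $\TV(P,Q)\le C\delta^2n/p$ for all $n$.
\end{theorem}

Since $O$ preserves inner products, the same bounds compare the Gram matrix of the $z_i$ themselves with that of the $\|z_i\|\theta_i$. The norms have to be kept in $Q$, because they lie on the diagonal of this matrix and their fluctuations are not universal. Any ratio $n/p$ is allowed if $\delta$ is a small enough constant.

The first consequence involves no random orientation and leaves the class structure arbitrary. The points $s_i$ below may for instance be drawn from curved clusters.

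\begin{corollary}\label{cor:latent}
Let Assumption~\ref{as:noise} hold and let $s_i\in\RR^d$, $b_i>0$ be given. The distance matrices of the points $(s_i,b_iz_i)$ and of the points $(s_i,b_i\|z_i\|\theta_i)$ are within total variation $C\kappa$. The expected error rates on these two datasets thus differ by at most $C\kappa$, simultaneously for all distance-based algorithms.
\end{corollary}

Indeed, the first dataset has the same distances as the points $(s_i,b_iOz_i)$. General covariances are the object of the next result.

\begin{theorem}\label{thm:learn}
Let Assumptions~\ref{as:noise}--\ref{as:mix} hold, and let $\cE(x_1,\ldots,x_n)\in[0,1]$ be a measurable function that does not depend on $\Omega$.
\begin{itemize}
\item[(i)] We have
\[
\Big(\int\big|\E_\Omega\cE-\E_{\rm ell}\cE\big|^2d\Omega\Big)^{1/2}\le C\kappa+Cp^{-1/4}.
\]
\item[(ii)] Suppose that $\cE$ depends only on the normalized data $x_i/\|x_i\|$, that each $C_k$ is invertible and that $\mu_k^\trans C_k^{-1}\mu_k\le M$. Then, for a constant $C_M$ depending only on $M$ and $\delta_0$,
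\[
\big|\E_{\rm ell}\cE-\E_{\rm Gauss}\cE\big|\le C_M\sqrt n/p .
\]
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main} and Theorem~\ref{thm:learn} in Appendix~\ref{app:learn}.

\section{Consequences}

\subsection{Exactness of the Gaussian predictions}

If $\delta$ is fixed and $n/p$ has a positive limit, the term $C\kappa$ does not vanish. It nonetheless has no effect on the quantities that asymptotic analyses compute, because these concentrate.

\begin{corollary}\label{cor:exact}
In the setting of Theorem~\ref{thm:learn}, let $p\to\infty$ with $\kappa\le c_*$. Suppose that $\cE-e_p\to0$ in probability on the elliptical mixture, for some numbers $e_p\in[0,1]$. Then $\E_\Omega|\cE-e_p|\to0$, uniformly for $\Omega$ outside a set of vanishing Haar measure. Under the conditions of Item (ii), with $M$ fixed and $n=o(p^2)$, it suffices that $\cE-e_p\to0$ in probability on the Gaussian mixture.
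\end{corollary}

To see this, note that Theorem~\ref{thm:main} and the Cauchy--Schwarz inequality give
\[
\int\E_\Omega|\cE-e_p|\,d\Omega\le C\big(\E_{\rm ell}|\cE-e_p|^2\big)^{1/2}\to0,
\]
and apply Markov's inequality. The last claim follows from Item (ii) applied to $|\cE-e_p|^2$.

\subsection{Optimality of the rate}

Let $\gamma_\delta$ be the law on $\RR$ with density proportional to $\exp(-t^2/2+\frac\delta3\cos t)$, rescaled to unit variance. Any product of copies of $\gamma_\delta$ and $\mathcal N(0,1)$ satisfies Assumption~\ref{as:noise}. In the next two propositions, proved in Appendix~\ref{app:sharp}, $\delta$ is fixed and smaller than some constant.

\begin{proposition}\label{prop:rate}
Let $z_i\sim\gamma_\delta^{\otimes p}$. For $p$ large enough (depending on $\delta$) and $2\le n\le c_*p/\delta^2$, the laws of the Gram matrix under $P$ and $Q$ are at total variation distance at least $c\,\delta^2n/p$.
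\end{proposition}

The proof also shows that symmetry cannot be dropped from Theorem~\ref{thm:main}. For centered i.i.d.\ coordinates with a fixed nonzero third moment, $\chi^2(P\|Q)$ is at least of order $n^2/p$.

\subsection{Distances versus coordinates}\label{sec:gap}

Let $p$ be even and consider two equally likely classes, assigned independently to the samples, with laws
\[
\gamma_\delta^{\otimes p/2}\otimes\mathcal N(0,I_{p/2})\qquad\text{and}\qquad\mathcal N(0,I_{p/2})\otimes\gamma_\delta^{\otimes p/2}.
\]
These are images with a non-Gaussian texture on their left or on their right half.

\begin{proposition}\label{prop:gap}
As $p\to\infty$, the following holds.
\begin{itemize}
\item[(i)] The sign of $\sum_{j\le p/2}\cos[x]_j-\sum_{j>p/2}\cos[x]_j$ misclassifies $x$ with probability at most $e^{-c\delta^2p}$.
\item[(ii)] If $n\le c_*p/\delta^2$ and $n_{[u]}\to\infty$, the error rate of every distance-based algorithm tends to $1/2$ in probability.
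\item[(iii)] If each class has at least $Cp/\delta^2$ labelled points, for a large enough $C$, the error rate of some distance-based algorithm tends to $0$ in probability.
\end{itemize}
\end{proposition}

That rotation invariance costs samples is known from Ng (2004) and Li et al.\ (2021). Here even an advantage over guessing is excluded, with labelled and unlabelled data combined, up to the exact order of sample size at which universality ends. The algorithm of Item (iii) searches over all orthogonal matrices and is not claimed to be efficient.

\section{Concluding Remarks}

For the data considered here, the explanation proposed by Mai and Couillet (2018) holds in a strong form. Below $n\asymp p/\delta^2$, Gaussian predictions succeed because the distances have lost the higher order structure of the noise, apart from its norms. Above that scale this structure is present in the distances, and universality can only be a property of particular algorithms.

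The results do not cover raw images. They require symmetry, a condition number below $2$ and, for general covariances, a generic $\Omega$, where the exceptional set may depend on the algorithm. We do not know whether a total variation bound of order $n/p$ holds for every fixed condition number, or for Lipschitz images of Gaussian vectors.

\appendix

\section{Preliminaries}

\emph{Curvature.} A probability measure $e^{-W}d{\rm vol}$ on a compact manifold is said to have curvature $\rho>0$ if ${\rm Hess}\,W+{\rm Ric}\succeq\rho$. On $\RR^p$, we ask that $W-\rho\|x\|^2/2$ be convex. Such a measure satisfies the Poincar\'e and logarithmic Sobolev inequalities
\[
\Var f\le\rho^{-1}\E\|\nabla f\|^2,\qquad{\rm Ent}(f^2)\le2\rho^{-1}\E\|\nabla f\|^2,
\]
and hence Gaussian concentration and hypercontractivity (Bakry et al., 2014). For a measure on a sphere, these inequalities also hold with the larger Euclidean gradient. If $g$ is $L$-Lipschitz, then (Aida et al., 1994)
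\begin{equation}\label{eq:ams}
\log\E e^{\lambda g^2}\le2\lambda\E g^2\qquad\text{for }0\le4\lambda L^2\le\rho .
\end{equation}
Indeed, the logarithmic Sobolev inequality for $e^{\lambda g^2/2}$ shows that $(1-2\lambda L^2/\rho)\lambda^{-1}\log\E e^{\lambda g^2}$ is nonincreasing in $\lambda$.

\medskip

\emph{Rotations.} Equip the antisymmetric matrices with the norm $|A|^2=\frac12\|A\|_F^2$ and the orthonormal basis $\cB=\{e_je_k^\trans-e_ke_j^\trans\}_{j<k}$. Then $\sum_{A\in\cB}A^\trans A=(p-1)I_p$. For functions on $\SO(p)$ and on $\RR^p$ respectively, let
\[
L_AF(O)=\partial_tF(Oe^{tA})\big|_{t=0},\qquad\cL_Af(x)=(Ax)^\trans\nabla f(x).
\]
The Laplacian $\Delta=\sum_{A\in\cB}L_A^2$ commutes with every $L_A$. Haar measure has curvature $\rho_p=(p-2)/2$, so $P_t=e^{t\Delta}$ contracts Lipschitz constants by $e^{-\rho_pt}$.

\medskip

\emph{Harmonics} (Dai and Xu, 2013). Let $S$ be the sphere of radius $\sqrt p$, $\nabla_S$ its gradient, and $\sigma$ its uniform law, which has curvature $1-2/p$. On $S$, we have $\sum_{A\in\cB}(\cL_Af)^2=p\|\nabla_Sf\|^2$. The space $H_k$ of spherical harmonics of degree $k$ is an absolutely irreducible representation of $\SO(p)$, on which $\sum_{A\in\cB}\cL_A^2=-k(k+p-2)$. Its dimension satisfies $(p/k)^k\le N_k\le(2ep/k)^k$ for $2\le k\le p$. We write $f^{(k)}$ for the projection of $f$ on $H_k$. With norms taken under $\sigma$, we have $\|f^{(k)}\|_2\le\sqrt{N_k}\|f\|_1$.

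\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\pi=e^{-U}$ be one of the densities of Assumption~\ref{as:noise}, and define
\[
\bar\pi(x)=\int\pi(Ox)\,dO,\qquad R(O)=\int\frac{\pi(x)\pi(Ox)}{\bar\pi(x)}\,dx,\qquad F=\log R .
\]
Note that $\int R\,dO=1$. We shall prove that
\begin{equation}\label{eq:moment}
\int R^m\,dO\le\exp(C\delta^4m^2/p^2)\qquad\text{for }0\le m\le2c_*p/\delta^2 .
\end{equation}
Let $\pi_i,\bar\pi_i,R_i$ correspond to $z_i$. The densities of $P$ and $Q$ are $\int\prod_i\pi_i(O^\trans x_i)\,dO$ and $\prod_i\bar\pi_i(x_i)$. The usual second moment computation for mixtures and H\"older's inequality give
\[
1+\chi^2(P\|Q)=\int\prod_{i=1}^nR_i\,dO\le\prod_{i=1}^n\Big(\int R_i^n\,dO\Big)^{1/n}.
\]
So \eqref{eq:moment} implies the $\chi^2$ bound. The total variation bound follows if $\kappa\le c_*$ and is trivial otherwise.

Integration by parts gives $\E[z^\trans\nabla U(z)]=p=\E\|z\|^2$ for $z\sim\pi$. Since $\nabla U(0)=0$, this forces $a\le1\le(1+\delta)a$. Thus $\pi$ has curvature $1/2$, and $V=U-a\|x\|^2/2$ is even with
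\[
0\preceq\nabla^2V\preceq\delta I_p,\qquad\|\nabla V(x)\|\le\delta\|x\| .
\]

\subsection{Step 1: Derivatives of $F$}

We shall use the following observation twice. Let $\nu$ be an even law on $\RR^p$ with Poincar\'e constant at most $C$, and let $W$ be even with $\|\nabla^2W\|\le C\delta$. Both $x$ and $\nabla W(x)$ are centered under $\nu$, and $\nabla(\cL_AW)=\nabla^2W\,Ax+A^\trans\nabla W$. The Poincar\'e inequality therefore gives successively
\begin{equation}\label{eq:score}
\E_\nu[xx^\trans]\preceq CI_p,\qquad\E_\nu[\nabla W\nabla W^\trans]\preceq C\delta^2I_p,\qquad\Var_\nu(\cL_AW)\le C\delta^2|A|^2 .
\end{equation}

Let $\nu_O$ be the even law with density proportional to $\pi(x)\pi(Ox)/\bar\pi(x)$. The function $\pi(x)e^{(1+\delta)a\|x\|^2/2}$ is log-convex, hence so is its average over rotations. It follows that $\nu_O$ has curvature
\[
2a-(1+\delta)a\ge(1-\delta_0)/2
\]
for every $O$. Moreover, the integrand of $R$ is at most $\pi(0)e^{-(1-\delta)a\|x\|^2/2}$, so $R$ can be differentiated twice under the integral sign.

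Set $V_O(x)=V(Ox)$. For a radial weight $w$, a change of variables yields
\[
R(Oe^{sB}e^{tA})=\int\exp\big(-V(e^{-tA}x)-V_O(e^{sB}x)\big)\,w(x)\,dx .
\]
Hence $L_AF(O)=\E_{\nu_O}\cL_AV$ and $L_BL_AF(O)=-\Cov_{\nu_O}(\cL_AV,\cL_BV_O)$. By \eqref{eq:score}, the matrix $\E_{\nu_O}[x\nabla V^\trans]$ has operator norm at most $C\delta$, and we obtain
\begin{equation}\label{eq:hess}
\|\nabla F\|^2\le C\delta^2p,\qquad|L_BL_AF|\le C\delta^2|A||B| .
\end{equation}

\subsection{Step 2: From $n$ points to two}

The next lemma is in the spirit of second order concentration (Bobkov et al., 2017; G\"otze and Sambale, 2022). What matters here is that the bound involves the true variance, which is much smaller than what the Poincar\'e inequality and \eqref{eq:hess} would give.

\begin{lemma}\label{lem:bern}
Let $F\in C^2(\SO(p))$ satisfy $|L_BL_AF|\le H|A||B|$ for all $A,B$. Then, under Haar measure,
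\[
\E e^{\lambda(F-\E F)}\le e^{2\lambda^2\Var F}\qquad\text{for }|\lambda|\le\rho_p/(4H).
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho_p$ and $g_s=\|\nabla P_sF\|=\sup_{|A|=1}P_sL_AF$. Then $g_s$ is $He^{-\rho s}$-Lipschitz, and $2\int_0^\infty\E g_s^2\,ds=\Var F$.

Let $(O_t)$ be the stationary diffusion with generator $\Delta$. The martingale $M_t=P_{T-t}F(O_t)$ has bracket $\langle M\rangle_T=2\int_0^Tg_s^2(O_{T-s})\,ds$. The exponential martingale and the Cauchy--Schwarz inequality give
\[
\E e^{\lambda(M_T-M_0)}\le\big(\E e^{2\lambda^2\langle M\rangle_T}\big)^{1/2}.
\]
We apply H\"older's inequality with the weights $w_s=\rho e^{-\rho s}$, whose integral is at most one, and then \eqref{eq:ams}:
\[
\log\E e^{2\lambda^2\langle M\rangle_T}\le\int_0^Tw_s\log\E e^{4\lambda^2g_s^2/w_s}\,ds\le8\lambda^2\int_0^T\E g_s^2\,ds\le4\lambda^2\Var F .
\]
The use of \eqref{eq:ams} is valid because $16\lambda^2H^2e^{-\rho s}/\rho\le\rho$. Finally, $M_T=F(O_T)$, and $M_0\to\E F$ uniformly as $T\to\infty$.
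\end{proof}

It remains essentially to bound $\Var R$, which is the divergence $\chi^2(P\|Q)$ for two points of law $\pi$. This is done in Steps 3--5.

\subsection{Step 3: Conditioning on the norm}

Let $z\sim\pi$, $r=\|z\|$ and $\xi=\sqrt p\,z/r$. Given $r$, the vector $\xi$ has an even density $\ell_r\propto e^{-V_r}$ with respect to $\sigma$, where $V_r(\xi)=V(r\xi/\sqrt p)$. Let $\Sigma_r$ be its covariance and $d_r=\|\Sigma_r-I_p\|_F$.

Choose $\eta\in(0,1/4)$ with $1-(1+\eta)^2\delta_0\ge3\eta$, and call $r$ \emph{good} if $|r-\sqrt p|\le\eta\sqrt p$ and \emph{bad} otherwise. The Hessian of $V_r$ on $S$ is $\nabla^2V_r-(\xi^\trans\nabla V_r/p)I\succeq-(\delta r^2/p)I$. Therefore:
\begin{equation}\label{eq:tilt}
\text{for good $r$ and $\|u\|\le\eta\sqrt p$, the law proportional to $e^{u^\trans\xi}\ell_r(\xi)\,d\sigma$ has curvature $\eta$.}
\end{equation}
Gaussian concentration and $\E r^2=p$ give the first two bounds below. The third holds for all $r$, because the oscillation of $V_r$ on $S$ is at most $\delta r^2/2$:
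\begin{equation}\label{eq:rad}
\E e^{c(r-\sqrt p)^2}\le C,\qquad\E[r^4\mathbf 1_{\rm bad}]\le e^{-cp},\qquad\|\ell_r-1\|_1\le\delta r^2 .
\end{equation}

We claim that
\begin{equation}\label{eq:dr}
d_r\le C\delta\,(1+|r-\sqrt p|)\qquad\text{for good }r .
\end{equation}
For symmetric $B$ with $\|B\|_F=1$, we have $\partial_r\tr(B\Sigma_r)=-\Cov(\xi^\trans B\xi,\partial_rV_r(\xi))$, the covariance being taken under $\ell_r\sigma$. The gradient of $\partial_rV_r$ has norm at most $2\delta r/\sqrt p$ on $S$. By \eqref{eq:tilt} and the Poincar\'e inequality, the two variances are at most $C$ and $C\delta^2$. Hence $\|\Sigma_r-\Sigma_{r'}\|_F\le C\delta|r-r'|$ for good $r,r'$.

Now let $r'$ be distributed as $\|z\|$. Isotropy reads $\E[r'^2(\Sigma_{r'}-I_p)]=0$, so that
\[
\E[r'^2\mathbf 1_{\rm good}]\,(\Sigma_r-I_p)=\E\big[r'^2\mathbf 1_{\rm good}(\Sigma_r-\Sigma_{r'})\big]-\E\big[r'^2\mathbf 1_{\rm bad}(\Sigma_{r'}-I_p)\big].
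\]
The scalar on the left is at least $p/2$, and $d_{r'}\le p\|\ell_{r'}-1\|_1$. Thus \eqref{eq:dr} follows from \eqref{eq:rad}.

\subsection{Step 4: Harmonics of a dependent law}

\begin{lemma}\label{lem:level}
Let $w_k=\E\|\ell_r^{(k)}\|_2^2$, the expectation being over $r$. There are constants $C$ and $\varepsilon>0$ such that
\[
w_2\le C\delta^2,\qquad w_k\le\delta^2(Cp/k)^{k/4}\quad\text{for }4\le k\le\varepsilon p .
\]
\end{lemma}

Bounding harmonics by smoothing is a classical idea; see Klartag and Regev (2011) for the sphere. We need the exponent $k/4$ in place of the $k/2$ that hypercontractivity gives. The gain comes from symmetry and isotropy, much as matching moments speed up convergence under Gaussian smoothing (Chen and Niles-Weed, 2022).

\begin{proof}
By \eqref{eq:rad}, bad radii contribute at most $N_k\delta^2e^{-cp}\le\delta^2$ when $2\le k\le\varepsilon p$ and $\varepsilon$ is small. For traceless symmetric $B$, we have $\int(\xi^\trans B\xi)^2d\sigma=\frac{2p}{p+2}\|B\|_F^2$. Hence $\|\ell_r^{(2)}\|_2\le d_r$, and \eqref{eq:dr} bounds $w_2$.

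From now on fix a good $r$, drop it from $\ell_r,\Sigma_r,d_r$, and let $\xi\sim\ell\sigma$. For $t>0$ and $y\in S$, define
\[
h_t(y)=\frac{\int e^{tx^\trans y}\ell(x)\,d\sigma(x)}{\int e^{tx^\trans y}\,d\sigma(x)},\qquad J(t)=\int\|\nabla_S\log h_t\|^2h_t\,d\sigma .
\]
Note that $h_t$ is a probability density with respect to $\sigma$.

\medskip

\emph{(a) For $0<s\le1/4$, there is $t\in[s/2,2s]$ with $J(t)\le C(\delta^2s^8p+s^4d^2)$.}

Let $Y=s\xi+g$ with $g\sim\mathcal N(0,I_p)$ independent of $\xi$. Let $q$ be the density of $Y$ and $\varphi_A=\cL_A\log q$. Given $\|Y\|$, the vector $\sqrt p\,Y/\|Y\|$ has density $h_t$ with $t=s\|Y\|/\sqrt p$. Therefore
\begin{equation}\label{eq:J}
\E J\big(s\|Y\|/\sqrt p\big)=\frac1p\sum_{A\in\cB}\phi_A^2,\qquad\phi_A^2\equiv\E\varphi_A(Y)^2 .
\end{equation}
Fix $A\in\cB$ and set $u=\cL_A\log\ell=-\cL_AV_r$. Rotation invariance of $\sigma$ and of $g$ gives
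\[
\E[u(\xi)f(\xi)]=-\E\cL_Af(\xi)\quad\text{for smooth }f,\qquad\varphi_A(Y)=\E[u(\xi)\,|\,Y].
\]
In particular $\E u=0$, and $\E u^2\le C\delta^2$ by \eqref{eq:score}.

Let $\psi(x)=\E_g\varphi_A(sx+g)$, a smooth even function on $\RR^p$. Then $\phi_A^2=\E[u(\xi)\psi(\xi)]$. Bessel's inequality for Hermite polynomials yields
\[
\E\|\nabla^j\psi(\xi)\|_F^2\le j!\,s^{2j}\phi_A^2 .
\]
Put $B=\E\nabla^2\psi(\xi)$, so that $\|B\|_F\le\sqrt2s^2\phi_A$, and let $\tilde\psi(x)=\psi(x)-\frac12x^\trans Bx$. The first three derivatives of $\tilde\psi$ are centered under the law of $\xi$: the second by construction, the others by parity. Four applications of the Poincar\'e inequality give
\[
\Var\tilde\psi(\xi)\le\eta^{-4}\E\|\nabla^4\psi(\xi)\|_F^2\le Cs^8\phi_A^2 .
\]
For the quadratic part, since $\tr(BA)=0$,
\[
\E\big[u(\xi)\tfrac12\xi^\trans B\xi\big]=-\tr(BA\Sigma)=-\tr\big(BA(\Sigma-I_p)\big).
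\]
Adding the two contributions to $\phi_A^2$, we find $\phi_A\le C\delta s^4+Cs^2\|A(\Sigma-I_p)\|_F$. Since $\sum_{A\in\cB}\|A(\Sigma-I_p)\|_F^2=(p-1)d^2$, the quantity \eqref{eq:J} is at most $C(\delta^2s^8p+s^4d^2)$. As $\|Y\|/\sqrt p\in[1/2,2]$ with probability at least $1/2$, claim (a) follows.

\medskip

\emph{(b) For $t$ below some constant, $\log\int h_t^2\,d\sigma\le8J(t)$.}

Up to an additive constant, $\log h_t(y)=\Lambda(ty)$, where $\Lambda(v)=\log\E e^{v^\trans\xi}$. We have $\nabla\Lambda(0)=0$, and $0\preceq\nabla^2\Lambda(v)\preceq\eta^{-1}I_p$ for $\|v\|\le\eta\sqrt p$ by \eqref{eq:tilt}. For $t\le\eta$, the Hessian of $\log h_t$ on $S$ thus has norm at most $2t^2/\eta$. So $G=\|\nabla_S\log h_t\|$ is $2t^2/\eta$-Lipschitz and, for small $t$, both $\sigma$ and $h_t\sigma$ have curvature $1/2$.

We now follow an entropy argument of Bobkov and G\"otze (1999). Let $Z=\int h_t^2d\sigma$ and $\omega=h_t^2\sigma/Z$. The logarithmic Sobolev inequality for $\sigma$ and the variational formula for entropy give
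\[
\log Z+2\KL(\omega\|h_t\sigma)=\KL(\omega\|\sigma)\le4\int G^2d\omega\le2\KL(\omega\|h_t\sigma)+2\log\int e^{2G^2}h_t\,d\sigma .
\]
By \eqref{eq:ams}, the last term is at most $8J(t)$ for small $t$. This proves (b).

\medskip

\emph{(c) Conclusion.} By the Funk--Hecke formula, $h_t^{(k)}=a_k\ell^{(k)}$ with $a_k=\mathsf I_{p/2-1+k}(tp)/\mathsf I_{p/2-1}(tp)$, where $\mathsf I_\nu$ is the modified Bessel function. The relation
\[
\mathsf I_{\nu-1}(x)=\mathsf I_{\nu+1}(x)+\tfrac{2\nu}x\mathsf I_\nu(x)\le\big(1+\tfrac{2\nu}x\big)\mathsf I_\nu(x)
\]
shows that $a_k\ge(t/4)^k$ for $k\le p$ and $t\le1$. Also $a_k^2\|\ell^{(k)}\|_2^2\le Z-1$ for $k\ge1$.

For $k\le\varepsilon p$, take $s=(k/p)^{1/8}$ and $t$ as in (a). Using (b), \eqref{eq:dr} and $e^{\delta^2x}-1\le\delta^2e^x$ for $x\ge0$, we get
\[
\|\ell^{(k)}\|_2^2\le(8/s)^{2k}\big(e^{C(\delta^2k+s^4d^2)}-1\big)\le\delta^2(Cp/k)^{k/4}\exp\big(C\sqrt\varepsilon\,(1+|r-\sqrt p|)^2\big).
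\]
These constants do not depend on $\varepsilon$. For small $\varepsilon$, the last factor has bounded expectation by \eqref{eq:rad}.
\end{proof}

\subsection{Step 5: Variance of $R$ and of $F$}

Since $\pi$ and $\bar\pi$ give the same law to the norm, $R(O)=\E\int\ell_r(\xi)\ell_r(O\xi)\,d\sigma$. Thus $R=\sum_kR^{[k]}$ with
\[
R^{[k]}(O)=\E\int\ell_r^{(k)}(\xi)\,\ell_r^{(k)}(O\xi)\,d\sigma .
\]
The series converges uniformly because $\sum_kw_k=R(I_p)<\infty$. We have $R^{[0]}=1$, and the odd terms vanish. Since $\Delta R^{[k]}=-k(k+p-2)R^{[k]}$, the terms are orthogonal in $L^2(dO)$.

Schur's orthogonality relations and Minkowski's inequality give $\|R^{[k]}\|_2\le w_k/\sqrt{N_k}$. By Lemma~\ref{lem:level}, after decreasing $\varepsilon$ if necessary,
\[
\sum_{2\le k\le\varepsilon p}\|R^{[k]}\|_2^2\le\frac{C\delta^4}{p^2}+\delta^4\sum_{4\le k\le\varepsilon p}\Big(\frac{Ck}p\Big)^{k/2}\le\frac{C\delta^4}{p^2}.
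\]

High degrees are controlled by Step 1. As $\Delta$ commutes with the $L_A$, we have $\|\Delta R\|_2^2=\sum_{A,B\in\cB}\|L_BL_AR\|_2^2$. Moreover, $L_BL_AR=R\,(L_BL_AF+L_BF\,L_AF)$. So \eqref{eq:hess} gives $\|\Delta R\|_2^2\le C\delta^4p^2\|R\|_2^2$, and
\[
\sum_{k>\varepsilon p}\|R^{[k]}\|_2^2\le\frac{\|\Delta R\|_2^2}{\varepsilon^2p^4}\le\frac{C\delta^4}{p^2}(1+\Var R).
\]
Adding the two ranges, we obtain $\Var R\le C\delta^4/p^2$ for large $p$.

To pass to $F$, let $v^2=\int F^2dO$ and $\bar v=v+\delta^2/p$. Lemma~\ref{lem:bern} applies with $H=C\delta^2$ and $\lambda=\pm c/\bar v$, and gives $\int F^4dO\le C\bar v^4$. On $\{R\ge1/2\}$ we have $|F|\le2|R-1|$. The complement of this set has measure at most $4\Var R$. Hence
\[
v^2\le4\Var R+C\bar v^2\sqrt{\Var R}\le C\delta^4/p^2+C\bar v^2/p ,
\]
and so $\Var F\le v^2\le C\delta^4/p^2$ for large $p$. Finally, $\int F\,dO\le0$ by Jensen's inequality. Lemma~\ref{lem:bern} with $\lambda=m$ now yields \eqref{eq:moment}, which completes the proof of Theorem~\ref{thm:main}.\qed

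\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

\emph{Item (i).} We may assume $\kappa\le c_*$. Regard $\cE$ as a function of the noise vectors and let $G(\Omega)=\E_\Omega\cE$. Theorem~\ref{thm:main} gives $|\int G\,d\Omega-\E_{\rm ell}\cE|\le C\kappa$. We bound $\Var G$ by the multiplicity argument used for quasirandom groups (Gowers, 2008).

Let $\Lambda_\Omega$ be the density of $(\Omega z_1,\ldots,\Omega z_n)$ with respect to $Q$. Then $\E_Q[\Lambda_\Omega\Lambda_{\Omega'}]=\mathcal K(\Omega'^\trans\Omega)$ with $\mathcal K=\prod_iR_i$. By \eqref{eq:moment} with $m=2n$, we have $\int\mathcal K^2dO\le C$. For centered $\varphi\in L^2(d\Omega)$ of unit norm,
\[
\Big(\int\varphi G\,d\Omega\Big)^2\le\E_Q\Big(\int\varphi(\Omega)\Lambda_\Omega\,d\Omega\Big)^2=\iint\varphi(\Omega)\varphi(\Omega')\,\mathcal K(\Omega'^\trans\Omega)\,d\Omega\,d\Omega' .
\]
The operator with this kernel is self-adjoint, has Hilbert--Schmidt norm at most $C$, and commutes with left translations. Each of its eigenspaces among centered functions is a representation of $\SO(p)$ without fixed vectors, and so has dimension at least $p$ for $p\ge5$. The corresponding eigenvalues are therefore at most $C/\sqrt p$, whence $\Var G\le C/\sqrt p$.

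\medskip

\emph{Item (ii).} We may assume that $n\le p^2$ and that $p$ is large in terms of $M$. Constants now depend on $M$. Put $m=C_k^{-1/2}\mu_k$ and $r=\|z_i\|$. In the elliptical model, $x_i/\|x_i\|$ is a function of the direction $u$ of $m+r\theta_i$. By \eqref{eq:rad}, conditioning all radii to lie in $[\sqrt p/2,2\sqrt p]$ costs at most $Cne^{-cp}$ in total variation.

Write $m=\beta_0e$ with $\|e\|=1$ and $\beta_0\ge0$, and set $v=e^\trans u$, $\lambda=\beta_0/r$ and $\beta=\sqrt p\,\lambda$. Given $r$, the density of $u$ with respect to the uniform law is
\[
q_\beta(u)=\frac{(\lambda v+\Gamma)^{p-1}}{\Gamma},\qquad\Gamma=\sqrt{1-\lambda^2+\lambda^2v^2}.
\]
We have $q_0=1$ and $\partial_\beta\log q_\beta|_{\beta=0}=(p-1)v/\sqrt p$. Also $|\partial_\beta^2\log q_\beta|\le C$ as long as $\lambda\le1/2$. For $\beta\le2\sqrt M$, the quantities $1/q_\beta$, $|\partial_\beta q_\beta|$ and $|\partial_\beta^2q_\beta|$ are thus at most $Ce^{C\sqrt p|v|}$.

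Before conditioning, $r^2/p$ has mean $1$ and variance at most $C/p$. Expanding $\beta=\beta_0(r^2/p)^{-1/2}$ to second order gives $|\E\beta-\beta_0|+\E(\beta-\beta_0)^2\le C/p$. By Taylor's formula,
\[
|\E q_\beta(u)-q_{\beta_0}(u)|\le Cp^{-1}e^{C\sqrt p|v|}.
\]
Since $\sqrt p\,v$ is sub-Gaussian under the uniform law, $\chi^2(\E q_\beta\,\|\,q_{\beta_0})\le C/p^2$. By Pinsker's inequality, the joint law of the $n$ directions is within total variation $C\sqrt n/p$ of the product of the laws $q_{\beta_0}$. This product does not depend on the laws of the $z_i$, and the standard Gaussian law satisfies Assumption~\ref{as:noise}. The triangle inequality concludes the proof.\qed

\section{Proofs of Propositions~\ref{prop:rate} and~\ref{prop:gap}}\label{app:sharp}

For $f(t)=t^4$ or $f(t)=\cos t$, with expectations on the right taken under $\mathcal N(0,1)$,
\[
3\,\partial_\delta\!\int f\,d\gamma_\delta\Big|_{\delta=0}=\Cov(f,\cos)-\tfrac12\E[f'']\,\E[\cos''] .
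\]
This equals $e^{-1/2}$ in the first case and $\frac12(1+e^{-2}-3e^{-1})>0$ in the second. Hence, for small $\delta$,
\begin{equation}\label{eq:example}
\int t^4d\gamma_\delta-3\ge c\delta,\qquad\zeta\equiv\int\cos t\,d\gamma_\delta-e^{-1/2}\ge c\delta .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:rate}}

Let $\ell$ be the density of $\xi_i=\sqrt p\,z_i/\|z_i\|$ with respect to $\sigma$. The function $f(\xi)=\sum_j[\xi]_j^4-3p^2/(p+2)$ lies in $H_4$, and $\|f\|_2^2\le Cp$ by the Poincar\'e inequality. The law of large numbers, Fatou's lemma and \eqref{eq:example} give $\E f(\xi_1)\ge c\delta p$ for large $p$. Thus $\|\ell^{(4)}\|_2^2\ge c\delta^2p$.

With $(f_m)$ an orthonormal basis of $H_4$, let
\[
T=\Big(N_4\binom n2\Big)^{-1/2}\sum_{i<j}\sum_mf_m(\xi_i)f_m(\xi_j).
\]
By the addition theorem, $T$ is a function of the Gram matrix. Under $Q$ it is centered with unit variance. It is also an eigenfunction of the Laplacian on $S^n$ with eigenvalue $-8(p+2)/p$, so $\E_QT^4\le C$ by hypercontractivity. Under $P$,
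\[
\E_PT=\binom n2^{1/2}N_4^{-1/2}\|\ell^{(4)}\|_2^2\ge c\kappa .
\]
Let $\Lambda$ be the likelihood ratio of the two laws of the Gram matrix. With norms taken under $Q$, H\"older's inequality and Theorem~\ref{thm:main} give
\[
c\kappa\le\E_Q[(\Lambda-1)T]\le\|\Lambda-1\|_1^{1/2}\|\Lambda-1\|_2^{1/2}\|T\|_4\le C\sqrt\kappa\,\|\Lambda-1\|_1^{1/2}.
\]
Hence $\|\Lambda-1\|_1\ge c\kappa$.\qed

\medskip

For skewed i.i.d.\ coordinates, use instead $f(\xi)=\sum_j[\xi]_j^3-\frac{3p}{p+2}\sum_j[\xi]_j\in H_3$. Again $\|f\|_2^2\le Cp$, and $\E f(\xi_1)/p$ tends to the third moment. The statistic $T$ built on $H_3$ then has $\E_PT$ of order at least $n/\sqrt p$, and $\chi^2(P\|Q)\ge(\E_PT)^2$.

\subsection{Proof of Proposition~\ref{prop:gap}}

For an orthogonal matrix $O$, let
\[
f_O(x)=\frac1p\Big(\sum_{j\le p/2}\cos[Ox]_j-\sum_{j>p/2}\cos[Ox]_j\Big).
\]
The two class means of $f_{I_p}$ are $\pm\zeta/2$, so Item (i) follows from \eqref{eq:example} and Hoeffding's inequality.

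For Item (ii), note that the norm has the same law in both classes. Under $Q$ the data are therefore independent of the classes, and the number of errors of any algorithm is binomial with parameters $(n_{[u]},1/2)$. Theorem~\ref{thm:main}, applied conditionally on the classes, gives $P(\mathcal A)\le C\,Q(\mathcal A)^{1/2}$ for every event $\mathcal A$ involving data and classes. The claim follows.

For Item (iii), the labelled points affinely span $\RR^p$. Their distances determine coordinates centered at their mean $\bar x$, up to an orthogonal map that depends only on the labelled data. Each unlabelled point is then located from its distances to them. In these coordinates, choose $O$ to maximize the difference between the two labelled class averages of $f_O$, and classify by comparing $f_O$ with the midpoint of these averages. The unknown orthogonal map is absorbed in $O$. As $f_O$ is $p^{-1/2}$-Lipschitz, centering changes it by at most $\|\bar x\|/\sqrt p$, which tends to $0$ in probability.

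For $m$ samples of one class, symmetrization and contraction (Ledoux and Talagrand, 1991) give
\[
\E\sup_{\|w\|=1}\Big|\frac1m\sum_{i=1}^m\cos(w^\trans x_i)-\E\cos(w^\trans x_1)\Big|\le C\sqrt{p/m},
\]
and this supremum concentrates by the bounded differences inequality. Suppose $m\ge Cp/\delta^2$ with $C$ large. Then, with probability tending to one, both class means of every $f_O$ are estimated within $\zeta/10$. For the selected $O$, the empirical gap is at least $8\zeta/10$, so each true class mean lies on the correct side of the threshold, at distance at least $3\zeta/10$. The unlabelled points are independent of this selection, and $f_O$ has variance at most $2/p$ in each class. Chebyshev's inequality concludes the proof.\qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

S.~Aida, T.~Masuda and I.~Shigekawa. Logarithmic Sobolev inequalities and exponential integrability. \emph{J. Funct. Anal.}, 1994.

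D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

J.~Barbier, F.~Camilli, J.~Ko and K.~Okajima. On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974, 2024.

M.~Bayati, M.~Lelarge and A.~Montanari. Universality in polytope phase transitions and message passing algorithms. \emph{Ann. Appl. Probab.}, 2015.

S.~Bobkov, G.~Chistyakov and F.~G\"otze. Second order concentration on the sphere. \emph{Commun. Contemp. Math.}, 2017.

S.~Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 1999.

S.~Bubeck and S.~Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.}, 2018.

H.-B.~Chen and J.~Niles-Weed. Asymptotics of smoothed Wasserstein distances. \emph{Potential Anal.}, 2022.

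F.~Dai and Y.~Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.

Y.~Dandi, L.~Stephan, F.~Krzakala, B.~Loureiro and L.~Zdeborov\'a. Universality laws for Gaussian mixtures in generalized linear models. \emph{NeurIPS}, 2023.

S.~Dubova, Y.~M.~Lu, B.~McKenna and H.-T.~Yau. Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime. arXiv:2310.18280, 2023.

N.~El~Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.}, 2010.

F.~G\"otze and H.~Sambale. Higher order concentration on Stiefel and Grassmann manifolds. arXiv:2208.07641, 2022.

W.~T.~Gowers. Quasirandom groups. \emph{Combin. Probab. Comput.}, 2008.

B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. \emph{STOC}, 2011.

M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

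M.~Lelarge and L.~Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792, 2019.

Z.~Li, Y.~Zhang and S.~Arora. Why are convolutional nets more sample-efficient than fully-connected nets? \emph{ICLR}, 2021.

X.~Mai and R.~Couillet. A random matrix analysis and improvement of semi-supervised learning for large dimensional data. \emph{J. Mach. Learn. Res.}, 2018. arXiv:1711.03404.

X.~Mai and R.~Couillet. Consistent semi-supervised graph regularization for high dimensional data. \emph{J. Mach. Learn. Res.}, 2021.

A.~Montanari and B.~Saeed. Universality of empirical risk minimization. \emph{COLT}, 2022.

A.~Y.~Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{ICML}, 2004.

M.~E.~A.~Seddik, C.~Louart, M.~Tamaazousti and R.~Couillet. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. \emph{ICML}, 2020.

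G.~Semerjian. Matrix denoising: Bayes-optimal estimators via low-degree polynomials. \emph{J. Stat. Phys.}, 2024.

E.~Sz\'ekely, L.~Bardone, F.~Gerace and S.~Goldt. Learning from higher-order correlations, efficiently: hypothesis tests, random features, and neural networks. \emph{NeurIPS}, 2024.

\endgroup
\end{document}
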